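# FITTED LIKELIHOOD RATIOS UNDER WEAK LOCATION SHIFTS: ZERO WORST-CASE EFFICIENCY AND A REPAIR BY GAUSSIAN SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classifier S-RoLLR of Liu and Huang fits a two-piece $t$ distribution to each feature in each class and runs logistic regression on the resulting log-likelihood ratios. We ask how much this can lose against logistic regression on the raw features. We study the population versions of both classifiers, with many conditionally independent features that share a finite-variance density and are shifted slightly between the classes. Suppose the fitted degrees of freedom have lower limit $\delta_0$ and the skewness weight ranges over $[w_0,1-w_0]$, where $0<w_0\le\min\{1/100,1/(16\delta_0)\}$. We prove that the worst-case relative efficiency is then zero. There are bounded features on which the raw classifier is almost perfect and S-RoLLR is almost a coin toss. In contrast, the efficiency is always at least one if the working family is closed under location, scale and Gaussian convolution and has Lipschitz scores. This Chernoff–Savage bound for misspecified maximum likelihood covers skew-normal distributions and finite normal mixtures. It also shows that one added smoothing parameter raises the worst-case efficiency of S-RoLLR from zero to one, the largest possible value.

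**Key words and phrases:** Chernoff–Savage bound, Kullback–Leibler projection, likelihood ratio, misspecification, two-piece distribution.

## 1. Introduction

A flexible feature distribution is usually adopted as insurance. It should bring large gains on non-Gaussian data and cost little when a simple method would have been adequate. Liu and Huang (2026) build a classifier on this idea. Their S-RoLLR fits a two-piece scale (TPSC) distribution to every feature within each class, and passes the fitted log-likelihood ratios to an $L_1$-penalized logistic regression. Their benchmark, L1-RL, applies the same regression to the raw features. They also compare several working families by the largest shortfall observed over six simulation settings. We ask what the largest shortfall is over all feature densities. Two lines of earlier work bear on this question.

The first concerns classifiers built on marginal likelihood ratios. Fan et al. (2016) use kernel estimates of the ratios and prove an oracle inequality. Liu and Huang (2026) prove Bayes consistency for TPSC features under the naive Bayes assumption. For other features, their Theorem 2 bounds the excess risk in terms of the misspecification. These results leave open whether a misspecified transformation retains any fixed share of the signal available to L1-RL.

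The second concerns efficiency bounds that hold for every distribution. Under small location shifts, the Wilcoxon test has efficiency at least $0.864$ relative to the $t$ test (Hodges and Lehmann, 1956), and the normal scores test has efficiency at least one (Chernoff and Savage, 1958). Feng et al. (2024) obtain the best convex regression loss by score matching (Hyvärinen, 2005), and hence never lose to least squares. They also show that a loss chosen by maximum likelihood can be far from the best one. Likelihood fits of flexible error densities are well established (McDonald and Newey, 1988; Lange et al., 1989; Fiorentini and Sentana, 2023), but we know of no Chernoff–Savage bound for them.

In this paper, we show that the TPSC fit can lose the entire signal, and that a simple closure property of the working family rules out any loss. The second result builds on an observation of Chesher (1984): the discrepancy in the information matrix equality of White (1982) is the score for a small random perturbation of the parameter. Related smoothing identities appear in Stam (1959) and Lyu (2009). Our use of this observation is to turn maximization of the likelihood into an efficiency guarantee. Section 2 relates efficiency to classification risk, and Section 3 gives the main results. Section 4 extends the guarantee to joint feature models and regression, and Section 5 discusses its limits.

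## 2. Methodology

### 2.1 Working feature distributions

Let $\mathcal F$ be the set of densities on $\mathbb R$ with finite variance. We impose the following condition on a working family $\mathcal D$.

**(C1)** $\mathcal D$ is closed under changes of location and scale. Every $h\in\mathcal D$ is a positive, continuously differentiable density whose score $\psi=-h'/h$ is Lipschitz.

A *projection* of $f\in\mathcal F$ is a maximizer of $E_f\log h(X)$ over $h\in\mathcal D$. These expectations are finite under (C1).

Let $g(\cdot;\delta)$ be the Student $t$ density, with $g(\cdot;\infty)$ the standard normal density. The TPSC density (Fernández and Steel, 1998) is

$$h(x)=\frac{2}{\sigma_1+\sigma_2}\left\{g\Big(\frac{x-\tau}{\sigma_1};\delta\Big)\mathbb 1(x<\tau)+g\Big(\frac{x-\tau}{\sigma_2};\delta\Big)\mathbb 1(x\ge\tau)\right\},$$

where $\sigma_1\sigma_2=\sigma^2$ and $\sigma_1/\sigma_2=w/(1-w)$. Following Condition (A1) of Liu and Huang (2026), we keep the shape parameters in a compact range. Write $\mathcal T$ for the family with

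$$\tau\in\mathbb R,\qquad \sigma>0,\qquad w\in[w_0,1-w_0],\qquad \delta\in[\delta_0,\delta_1].$$

Here $0<w_0\le1/2$, $0<\delta_0<\infty$ and $\delta_0\le\delta_1\le\infty$. Put $r_0=w_0/(1-w_0)$.

The *smoothed TPSC family* $\widetilde{\mathcal T}$ consists of the laws of

$$\tau+\sigma\big(\sqrt{1-t}\,W+\sqrt t\,Z\big),\qquad 0\le t\le1.$$

Here $W$ has a density in $\mathcal T$ with location zero and scale one, and $Z$ is an independent standard normal variable. This family contains $\mathcal T$ and has one more parameter. Its members have polynomial tails and bounded scores when $t<1$ and $\delta<\infty$. Appendix D shows that both families satisfy (C1) and that projections onto them exist.

### 2.2 Classification with many weak features

Let $P(Y=1)=1/2$. Given $Y=k$, let $X_1,\ldots,X_s$ be independent with density $f(x-k\Delta)$, where $f\in\mathcal F$, $\Delta=d/\sqrt s$ and $d>0$. The naive Bayes assumption thus holds exactly.

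Fix a projection $h$ of $f$. Its translate $h(\cdot-\Delta)$ is a projection for class 1, and the transformed feature is

$$T(x)=\log h(x-\Delta)-\log h(x).$$

The *population version* of S-RoLLR($\mathcal D$) minimizes the expected logistic loss over affine functions of $T(X_1),\ldots,T(X_s)$, without a penalty, and classifies by the sign. Denote its risk by $R_s(\mathcal D)$. When the projection is unique, this is the target of the sample procedure as the sample size grows and the penalty vanishes. Let $R_s^{\rm lin}$ be the corresponding risk of L1-RL.

With $\psi$ the score of $h$, define

$$a=E_f\psi'(X),\qquad b=E_f\psi^2(X),\qquad V=\operatorname{Var}_f(X),\qquad e=Va^2/b .$$

Optimality of $h$ in location and scale gives $E_f\psi(X)=0$, $E_f\{X\psi(X)\}=1$ and $a\ge0$. Differentiation under the expectation is valid because $\psi$ is Lipschitz and $V<\infty$. The Cauchy–Schwarz inequality then yields

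$$Vb\ge1,\qquad e\ge(a/b)^2. \tag{2.1}$$

**Proposition 1.** *Under (C1), as $s\to\infty$,*

$$R_s(\mathcal D)\to\Phi\Big(-\frac{d\sqrt e}{2\sqrt V}\Big),\qquad R_s^{\rm lin}\to\Phi\Big(-\frac{d}{2\sqrt V}\Big),$$

*and the common regression coefficient of the transformed features tends to $a/b$.*

Appendix A gives the proof. Since $d^2=s\Delta^2$, L1-RL needs $e$ times as many weak features as S-RoLLR($\mathcal D$) to reach the same risk. We define the *worst-case efficiency* $e_*(\mathcal D)$ as the infimum of $e$ over all $f\in\mathcal F$ and their projections.

For Gaussian $f$, integration by parts gives $a=1/V$, so that $e\le1$ by (2.1). No working family can therefore guarantee an efficiency above one.

## 3. Theoretical Properties

### 3.1 Worst-case analysis of the TPSC family

Theorem 1 shows that the TPSC transformation carries no efficiency guarantee once strong skewness is permitted.

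**Theorem 1.** *If $0<w_0\le\min\{1/100,\,1/(16\delta_0)\}$, then $e_*(\mathcal T)=0$ for every $\delta_1\in[\delta_0,\infty]$. The infimum is approached by smooth, compactly supported densities with a unique projection. For every $\epsilon>0$, there are such a density and $d>0$ for which*

$$R_s^{\rm lin}<\epsilon\quad\text{and}\quad R_s(\mathcal T)>\tfrac12-\epsilon\qquad\text{for all large }s .$$

The density, constructed in Appendix B, has three ingredients:

- a narrow peak just on the wide side of the fitted mode;
- two small clusters at the points where $\psi$ decreases fastest on each side;
- remote observations that hold $w$ and $\delta$ at their lower limits.

On the narrow side, $\psi'$ is magnified by $r_0^{-2}$. A cluster of relative mass about $8r_0^2$ can therefore cancel the contribution of the peak to $a$. The difficulty is to make this curvature almost vanish while the fit remains the global maximizer in all four parameters.

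Theorem 1 limits how far the misspecification result of Liu and Huang (2026) can be strengthened. Some control of the marginal fit is indispensable, even for independent, bounded features that differ only in location and are almost perfectly classified by a linear rule. By Proposition 1 and (2.1), the regression coefficient, which equals one under correct specification, can also be arbitrarily close to zero.

The next result shows that the two-piece construction is responsible.

**Theorem 2.** *(i) If $r_0>3/(\delta_0+1)$, then $e_*(\mathcal T)\ge\{r_0-3/(\delta_0+1)\}^2$.*

*(ii) For the Student $t$ family, where $w_0=1/2$, and for $\delta_0>1$,*

$$e_*(\mathcal T)\ge\Big(\frac{\delta_0-1}{\delta_0+1}\Big)^2,$$

*with equality when $\delta_1=\delta_0$.*

The proof is in Appendix C. Together, Theorems 1 and 2 show that the worst-case efficiency becomes zero at a value of $w_0$ of exact order $1/\delta_0$ as $\delta_0\to\infty$. As an example, take $\delta_0=5$. A Student $t$ fit always retains efficiency at least $4/9$. Enlarging the family to allow $w\in[0.01,0.99]$ reduces the guarantee to zero.

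### 3.2 Worst-case analysis under Gaussian smoothing

A further enlargement can restore the guarantee, provided it has the following property.

**(C2)** If $h\in\mathcal D$ and $t>0$, then the convolution $h_t$ of $h$ with $\mathcal N(0,t)$ belongs to $\mathcal D$.

**Theorem 3.** *Under (C1) and (C2), every $f\in\mathcal F$ and every projection of $f$ satisfy*

$$a\ge b\ge 1/V .$$

*Hence $e\ge1$ and $\lim_s R_s(\mathcal D)\le\lim_s R_s^{\rm lin}$. These last two inequalities are strict unless $\psi(X)$ is almost surely affine in $X$. In particular, $e_*(\mathcal D)=1$ for the smoothed TPSC family, the skew-normal family, and normal location–scale mixtures with at most a given number of components.*

Appendix D gives the proof. The theorem does not require $f$ to be close to $\mathcal D$, symmetric or unimodal. If $a<b$, a little extra smoothing would increase the expected log-likelihood. Under (C2), this cannot happen at a maximizer.

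Theorem 3 has two implications for S-RoLLR. First, $\widetilde{\mathcal T}$ attains the best possible guarantee with the same limits $w_0$ and $\delta_0$ under which $\mathcal T$ fails. On the features of Theorem 1, its risk is below $\epsilon$ for large $s$. Second, the population classifier is unchanged for TPSC features, because a correctly specified density is its own projection. Table 1 collects the results.

**Table 1:** Worst-case efficiency relative to L1-RL under weak location shifts

| Working family | $e_*$ |
|---|---|
| TPSC, $0<w_0\le\min\{1/100,1/(16\delta_0)\}$ | $0$ |
| TPSC, $r_0>3/(\delta_0+1)$ | at least $\{r_0-3/(\delta_0+1)\}^2$ |
| Student $t$ with fixed $\delta>1$ | $\{(\delta-1)/(\delta+1)\}^2$ |
| Smoothed TPSC, skew-normal, finite normal mixtures | $1$ |

### 3.3 Necessity of the smoothing direction

By Proposition 1, the inequality $a\ge b$ means that the discriminative step does not shrink the fitted log-likelihood ratios in the limit. We now show that this property requires an infinitesimal form of (C2) at every regular member of a parametric family.

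**(C3)** $\mathcal D=\{h_\vartheta:\vartheta\in\Theta\subset\mathbb R^q\}$, and $h=h_{\vartheta_0}\in\mathcal F$ with $\vartheta_0$ interior. There are constants $c,C>0$ and a score vector $\mathbf u$, integrable under $h$, such that $D_{\rm KL}(h\,\|\,h_\vartheta)\ge c\min(1,\|\vartheta-\vartheta_0\|^2)$ on $\Theta$ and, near $\vartheta_0$,

$$\int|h_\vartheta-h-(\vartheta-\vartheta_0)^\top\mathbf u\,h|\le C\|\vartheta-\vartheta_0\|^2 .$$

**Theorem 4.** *Assume (C1) and (C3). If $a\ge b$ for every $f\in\mathcal F$ whose unique projection is $h$, then $h''/h$ is almost everywhere a linear combination of the entries of $\mathbf u$.*

The proof is in Appendix E. The function $h''/(2h)$ is the score of the path $t\mapsto h_t$ at $t=0$, so it is the direction that Gaussian smoothing adds. An asymmetric TPSC density lacks it, because $h''/h$ jumps at the mode while the four parameter scores are continuous. Theorem 4 is a converse for the inequality $a\ge b$ only, and not for the weaker inequality $e\ge1$.

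## 4. Extension of the Efficiency Bound

### 4.1 Jointly modeled features

Liu and Huang (2026) suggest modeling dependent features jointly. Theorem 3 carries over to a block of $p$ features with an arbitrary joint density $f$ and finite covariance matrix $\boldsymbol\Sigma$.

**Theorem 5.** *Let $\mathcal D$ consist of positive, continuously differentiable densities on $\mathbb R^p$ with Lipschitz scores $\boldsymbol\psi=-\nabla\log h$. Suppose $\mathcal D$ is closed under invertible affine maps and under convolution with every centered, possibly singular, Gaussian law. At any projection of $f$, the matrices $\mathbf A=E_f\nabla\boldsymbol\psi$ and $\mathbf B=E_f\boldsymbol\psi\boldsymbol\psi^\top$ satisfy $\mathbf A\succeq\mathbf B\succeq\boldsymbol\Sigma^{-1}$. Consequently,*

$$\frac{(\mathbf d^\top\mathbf A\mathbf d)^2}{\mathbf d^\top\mathbf B\mathbf d}\ge\mathbf d^\top\boldsymbol\Sigma^{-1}\mathbf d\qquad\text{for all }\mathbf d\ne\mathbf 0 .$$

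The left side is the local squared signal-to-noise ratio of the fitted log-likelihood ratio for a shift in direction $\mathbf d$. The right side is that of the best linear discriminant.

### 4.2 Regression

Consider a linear model with an intercept and with errors of density $f$ that are independent of the covariates. Fit the slopes together with an error density from a parametric family $\mathcal D$. When the usual sandwich formula is valid, the asymptotic covariance of the slopes is $b/a^2$ times the inverse covariance of the covariates. Least squares has $V$ in place of $b/a^2$. Under (C1) and (C2), Theorem 3 gives $b/a^2\le1/a\le V$, so the misspecified likelihood fit is at least as efficient as least squares.

## 5. Discussion

The safety of a working family does not increase or decrease steadily with its flexibility. For $\delta_0>1$ and small $w_0$, the nested Student $t$, TPSC and smoothed TPSC families have worst-case efficiencies that are positive, zero and one, respectively.

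Our results concern population classifiers and weak location shifts. They do not quantify the finite-sample cost of a fifth parameter, and they do not cover large shifts or classes that differ in shape. The density in Theorem 1 is multimodal, and its projection lies on the boundary of the shape range. We have not determined $e_*(\mathcal T)$ for unimodal features, for unrestricted $w\in(0,1)$, or for $w_0$ between the ranges of Theorems 1 and 2.

## Supplementary Materials

### Appendix A: Proof of Proposition 1

Let $X\sim f$. The transformed feature is distributed as $\int_0^\Delta\psi(X-u)\,du$ in class 0 and as $\int_0^\Delta\psi(X+u)\,du$ in class 1. Both differ from $\Delta\psi(X)$ by at most a constant times $\Delta^2$. By dominated convergence, their means are $\mp a\Delta^2/2+o(\Delta^2)$. Hence $S=\sum_jT(X_j)$ has bounded second moments and converges in class $k$ to $\mathcal N\{(2k-1)ad^2/2,\;bd^2\}$.

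Averaging the coefficients over permutations of the features cannot increase the expected logistic loss. It therefore suffices to consider predictors $\beta_0+\beta S$. Their expected losses are convex in $(\beta_0,\beta)$ and converge pointwise to the loss of the limiting Gaussian problem. That loss has the unique minimizer $(0,a/b)$. By convexity, minimizers exist for large $s$ and converge to this point. Strict convexity makes the minimizer unique in the full coefficient space.

If $a>0$, the threshold on $S$ tends to zero, and the risk tends to $\Phi\{-ad/(2\sqrt b)\}$. If $a=0$, both classes have the same continuous limit law, so every threshold rule has limiting risk $1/2$. Finally, L1-RL is the case of the Gaussian working family, for which $T$ is affine and $a=b=1/V$. ∎

### Appendix B: Proof of Theorem 1

Write $w=w_0$, $r=r_0$ and $M=\delta_0+1$. Note that $w(1+r)=r$ and $w+w/r=1$. Let

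$$\rho(u)=\tfrac12\log(1+u^2),\qquad \rho_+(u)=\rho\{\max(u,0)\}.$$

For finite $\delta$, put $\alpha=\sqrt\delta\,\sigma_1$, $\gamma=\sqrt\delta\,\sigma_2$ and $\theta=(\tau,\alpha,\gamma)$. Then

$$-\log h(x)=c(\delta)+\log(\alpha+\gamma)+(\delta+1)\ell_\theta(x),\qquad \ell_\theta(x)=\rho_+\Big(\frac{\tau-x}{\alpha}\Big)+\rho_+\Big(\frac{x-\tau}{\gamma}\Big), \tag{B.1}$$

where $c(\cdot)$ is smooth. The constraint on the weight is $\zeta:=\alpha/(r\gamma)\in[1,r^{-2}]$. The projection will be the density $h_0$ with $\delta=\delta_0$ and $\theta=\theta_0:=(0,r,1)$.

**Step 1: an inequality.** For $z>0$ and $y\in\mathbb R$, define

$$\Gamma(y,z)=8w\big[\{\rho(z)-\rho_+(z+y)\}+r\{\rho(z)-\rho_+(z-y/r)\}\big].$$

We claim that

$$\Gamma(y,z)\le8w\log(1+|y|),\qquad\text{and}\qquad \Gamma(y,z)<\rho(y)\ \text{ for }y\ne0. \tag{B.2}$$

One of the two differences in $\Gamma$ is nonpositive. Moreover, $|\rho_+(u)-\rho_+(u')|\le\log(1+|u-u'|)$, and $r\log(1+|y|/r)\le\log(1+|y|)$ by concavity. This proves the first claim.

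If $|y|\ge1/6.1$, then $1+|y|\le1+6.1y^2\le(1+y^2)^{6.1}$. Hence $\Gamma\le97.6\,w\rho(y)<\rho(y)$.

For smaller $y$ we use the bound

$$\rho_+''(u)+\tfrac18\ge\tfrac1{32}\min\{1,(u-\sqrt3)^2\}\qquad(u\neq0). \tag{B.3}$$

This is clear for $u<0$. For $u>0$, the left side equals $(u^2-3)^2/\{8(1+u^2)^2\}$, which is monotone on each side of $\sqrt3$. Also, $(u+\sqrt3)/(1+u^2)\ge1/2$ when $|u-\sqrt3|\le1$. These facts give (B.3).

For $t\ne0$, let $v_0$ be the point of $[0,1]$ nearest to $(\sqrt3-z)/t$. For $v\in[0,1]$,

$$\min\{1,(z+vt-\sqrt3)^2\}\ge\min(1,t^2)(v-v_0)^2 .$$

Since $\int_0^1(1-v)(v-v_0)^2dv\ge1/36$, Taylor's formula gives

$$\rho_+(z+t)-\rho(z)-t\rho'(z)\ge-\frac{t^2}{16}+\frac{t^2\min(1,t^2)}{1152}.$$

Apply this with $t=y$, dropping the last term, and with $t=-y/r$. The linear terms cancel, leaving

$$\Gamma(y,z)\le\frac{y^2}2-\frac{1-w}{144}\,y^2\min(1,y^2/r^2).$$

For $0<|y|\le1/6.1$, both $y^2$ and $r^2$ are below $(1-w)/36$. The right side is therefore smaller than $y^2/2-y^4/4\le\rho(y)$. This proves (B.2).

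**Step 2: a limiting problem.** For $\eta\in[0,1]$, set

$$\kappa=(1+\eta+2r)/\delta_0,\qquad Q=\kappa-6r .$$

Since $r/(1+2r)\le w\le1/(16\delta_0)$, we have $8r\le\kappa/2$, and so $5\kappa/8\le Q<\kappa$. Define

$$K_\eta(\theta)=\kappa\log(\alpha+\gamma)-Q\log\gamma-\frac{Qw}{4}\log\zeta+(1+\eta)\ell_\theta(0)+8w\,\ell_\theta(\sqrt3)+8wr\,\ell_\theta(-\sqrt3r).$$

With $y=-\tau/\gamma$ and $z=\sqrt3/\gamma$,

$$\ell_\theta(\sqrt3)\ge\rho_+(z+y),\qquad \ell_\theta(-\sqrt3r)\ge\rho_+\{(z-y/r)/\zeta\}\ge\rho_+(z-y/r)-\log\zeta .$$

Using $Qw/4+8wr\le3\kappa w/4$, we obtain

$$K_\eta(\theta)-K_\eta(\theta_0)\ge\kappa\Big\{\log(1-w+w\zeta)-\frac{3w}4\log\zeta\Big\}+H(\gamma)+(1+\eta)\ell_\theta(0)-\Gamma(y,z), \tag{B.4}$$

where

$$H(\gamma)=8r\{\rho(\sqrt3/\gamma)-\rho(\sqrt3)\}+6r\log\gamma .$$

As a function of $\log\gamma$, $H$ has a positive second derivative. Its value and first derivative vanish at $\gamma=1$.

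Suppose first that $\alpha\le\gamma$. Then $\ell_\theta(0)\ge\rho(y)$. Since $\log(1-w+w\zeta)\ge w\log\zeta$,

$$K_\eta(\theta)-K_\eta(\theta_0)\ge\frac{\kappa w}4\log\zeta+H(\gamma)+\eta\rho(y)+\{\rho(y)-\Gamma(y,z)\}. \tag{B.5}$$

Suppose next that $\Lambda:=\alpha/\gamma>1$. Then $\ell_\theta(0)\ge\rho(y/\Lambda)$, and (B.2) gives

$$\Gamma\le8w\{\log(\sqrt2\Lambda)+\rho(y/\Lambda)\}\le\frac\kappa2\log(\sqrt2\Lambda)+\ell_\theta(0).$$

Also, $1-w+w\zeta=(1+\Lambda)/(1+r)\ge2\sqrt\Lambda/(1+r)$ and $\zeta\le w^{-2}$. The right side of (B.4) is thus at least

$$\kappa\Big\{\tfrac34\log2-r-\tfrac32w\log(1/w)\Big\}>0.4\kappa .$$

The two cases show that $\theta_0$ is the unique minimizer of $K_\eta$, including when $\eta=0$.

**Step 3: the density and local optimality.** Fix a random variable $O$ with a smooth density $f_O$, compactly supported away from zero, such that

$$P(O<0)=w/4,\qquad E(1/O)=0 .$$

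The second condition can be met by rescaling the negative part. For large $L$, let $q_L$ be a smooth density supported in $(0,L^{-2})$. Take $\eta=L^{-3/2}$ and define

$$\mu_L(x)=(1+\eta+c_1)q_L(x)+(8w+c_2)q_L(x-\sqrt3)+8wr\,q_L(x+\sqrt3r)+\frac QLf_O\Big(\frac xL\Big).$$

The corrections $c_1,c_2=O(L^{-2})$ are chosen below. The total mass of $\mu_L$ is $M\kappa+c_1+c_2$. Let $f_L$ be $\mu_L$ normalized to a density. By (B.1), the fit with $\delta=\delta_0$ minimizes

$$G_L(\theta)=\int\{M^{-1}\log(\alpha+\gamma)+\ell_\theta(x)\}\,\mu_L(x)\,dx .$$

Uniformly on compact sets of $\theta$, and together with two derivatives,

$$E\ell_\theta(LO)=E\log|LO|-\log\gamma-\frac w4\log(r\zeta)-\frac\tau LE(1/O)+O(L^{-2}). \tag{B.6}$$

Up to additive constants, $G_L$ therefore converges to $K_0$ uniformly on compact sets.

Use the coordinates $(\tau,\log\gamma,\log\zeta)$. Fix a small box $\mathcal U$ around $\theta_0$, with $\log\zeta\ge0$, on which $\alpha\le\gamma$ and $|\tau|\le r$. Define $\widetilde G_L$ and $\widetilde K_\eta$ by replacing $\ell_\theta(x)$ with $\rho\{(x-\tau)/\gamma\}$ in the component located at the origin. Both functions are smooth on $\mathcal U$. There $G_L\ge\widetilde G_L$, with equality at $\theta_0$.

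The derivation of (B.5) used only $\ell_\theta(0)\ge\rho(y)$, so it also applies to $\widetilde K_\eta$. For some $c>0$ independent of $L$,

$$\widetilde K_\eta(\theta)-\widetilde K_\eta(\theta_0)\ge c\,(\log\zeta+\log^2\gamma+\eta\tau^2)\qquad\text{on }\mathcal U. \tag{B.7}$$

In particular, the gradient of $\widetilde K_\eta$ in $(\tau,\log\gamma)$ vanishes at $\theta_0$.

When $c_1=c_2=0$, the first and second derivatives of $\widetilde G_L-\widetilde K_\eta$ are $O(L^{-2})$ on $\mathcal U$. This follows from (B.6), the condition $E(1/O)=0$ and the width of $q_L$. The gradient of $\widetilde G_L$ in $(\tau,\log\gamma)$ at $\theta_0$ is affine in $(c_1,c_2)$. Its coefficient vectors tend to

$$(0,\,1/M)\qquad\text{and}\qquad(-\sqrt3/4,\;1/M-3/4),$$

which are linearly independent. We can therefore choose $c_1,c_2=O(L^{-2})$ to make this gradient zero.

With this choice, the change in $\widetilde G_L-\widetilde K_\eta$ between $\theta_0$ and $\theta\in\mathcal U$ is at most $CL^{-2}(\log\zeta+\log^2\gamma+\tau^2)$ in absolute value. Since $L^{-2}=o(\eta)$, (B.7) shows that $\theta_0$ is the unique minimizer of $G_L$ on $\mathcal U$ for large $L$.

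**Step 4: global optimality.** If $\delta+1\ge m$, including $\delta=\infty$, then $g(u;\delta)\le(2\pi)^{-1/2}(1+u^2/m)^{-m/2}$. The corresponding members of $\mathcal T$ satisfy

$$h(x)\le C\sigma^{-1}(1+|x-\tau|/\sigma)^{-m}, \tag{B.8}$$

with $C$ depending only on $m$ and $w_0$.

Let $h\in\mathcal T$ fit at least as well as $h_0$, so that $-\int\mu_L\log h\le MQ\log L+C$. Because $f_O$ is bounded,

$$E\log(1+|LO-\tau|/\sigma)\ge\log(L/\sigma)-C$$

uniformly in $\tau$. One of the components at $0$ and $\sqrt3$ lies at distance at least $(1+|\tau|)/4$ from $\tau$. Applying (B.8) with $m=M$ gives

$$\{6r+o(1)\}\log\sigma+\{8w-o(1)\}\log\Big(1+\frac{1+|\tau|}{4\sigma}\Big)\le C .$$

Since $8w>6r$, the pair $(\tau,\log\sigma)$ lies in a bounded set that does not depend on $L$.

If $\delta\ge\delta_0+1$, then (B.8) with $m=M+1$ gives $-\int\mu_L\log h\ge(M+1)Q\log L-C$. This is impossible for large $L$. Hence $\delta<\delta_0+1$, and $\theta$ lies in a fixed compact set. On that set, the derivative of the loss in $\delta\in[\delta_0,\delta_0+1]$ at fixed $\theta$ is at least $Q\log L-C>0$, by (B.1) and (B.6). It follows that $G_L(\theta)\le G_L(\theta_0)$, with strict inequality if $\delta>\delta_0$.

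Uniform convergence to $K_0$ and Step 2 now force $\theta\in\mathcal U$ for large $L$. Step 3 then gives $\theta=\theta_0$ and $\delta=\delta_0$. Thus $h_0$ is the unique projection of $f_L$.

**Step 5: the efficiency.** The score of $h_0$ satisfies $\psi'(x)=M\rho''(x)$ for $x>0$ and $\psi'(x)=Mr^{-2}\rho''(x/r)$ for $x<0$. Since $\rho''(0)=1$ and $\rho''(\sqrt3)=-1/8$,

$$\int\psi'\mu_L=M(1+\eta-w-w/r)+O(L^{-2})=O(L^{-3/2}).$$

The component at $\sqrt3$ keeps $b$ bounded away from zero, and $V=O(L^2)$. Therefore $e=Va^2/b=O(1/L)$.

For the last assertion, choose $D$ with $\Phi(-D/2)<\epsilon$. Take $L$ so large that $\Phi(-D\sqrt e/2)>1/2-\epsilon$, and apply Proposition 1 with $d=D\sqrt V$. ∎

### Appendix C: Proof of Theorem 2

By reflection, assume that the projection has $\sigma_1\le\sigma_2$. Let $\sigma_X$ equal $\sigma_1$ when $X<\tau$ and $\sigma_2$ otherwise. Put

$$U=\frac{X-\tau}{\sigma_X},\qquad m=\delta+1,\qquad k=\frac m\delta,\qquad J=\frac{mU^2}{\delta+U^2}.$$

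For $\delta=\infty$, read $1/m=0$, $k=1$ and $J=U^2$. Direct differentiation gives

$$\psi^2(X)=\frac{kJ(1-J/m)}{\sigma_X^2},\qquad \psi'(X)=\frac{k(1-J/m)(1-2J/m)}{\sigma_X^2}.$$

Optimality in scale gives $EJ=1$.

(i) If $\sigma_1<\sigma_2$, then increasing $\sigma_1$ alone is feasible. Optimality therefore gives $E\{J\mathbb 1(X<\tau)\}\le\sigma_1/(\sigma_1+\sigma_2)$. It follows that $E(J/\sigma_X^2)\le1/(\sigma_1\sigma_2)$, and this also holds when $\sigma_1=\sigma_2$. Hence

$$b\le\frac{k}{\sigma_1\sigma_2},\qquad a\ge kE\Big(\frac{1-3J/m}{\sigma_X^2}\Big)\ge\frac{k}{\sigma_1\sigma_2}\Big(\frac{\sigma_1}{\sigma_2}-\frac3m\Big).$$

Thus $a/b\ge r_0-3/(\delta_0+1)$, and (2.1) applies.

(ii) Let $\nu=E\{J(1-J/m)\}$. Jensen's inequality gives $\nu\le1-1/m$. Since $\sigma_1=\sigma_2$,

$$\frac ab=\frac{1-1/m-2\nu/m}{\nu}\ge1-\frac2m\ge\frac{\delta_0-1}{\delta_0+1}.$$

The lower bound follows from (2.1).

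For sharpness, fix $\delta=\delta_0>1$ and write the $t$ density as $h_{\tau,\gamma}(x)\propto\gamma^\delta\{\gamma^2+(x-\tau)^2\}^{-m/2}$. With $\bar\gamma^2=\gamma^2+\tau^2$, the inequality $4\bar\gamma^2x^2\le(\bar\gamma^2+x^2)^2$ gives

$$\{h_{\tau,\gamma}(x)h_{\tau,\gamma}(-x)\}^{1/2}\le(\gamma/\bar\gamma)^{(\delta-1)/2}h_{0,\bar\gamma}(x).$$

Every projection of a symmetric $f$ therefore has $\tau=0$, in agreement with the uniqueness theory of Kent and Tyler (1991). Let the support of a symmetric $f$ shrink to $\{-1,1\}$. The equation $EJ=1$ forces $\sigma\to1$. Then $V\to1$, $b\to1$ and $a\to(\delta-1)/(\delta+1)$. ∎

### Appendix D: Proofs of Theorems 3 and 5

**The inequalities.** We argue in $\mathbb R^p$. Optimality under affine maps near the identity gives $E_f\boldsymbol\psi=\mathbf 0$ and $E_f(\boldsymbol\psi\mathbf X^\top)=\mathbf I$. For any vector $\mathbf d$,

$$\mathbf d^\top\boldsymbol\Sigma^{-1}\mathbf d=\operatorname{Cov}_f(\mathbf d^\top\boldsymbol\psi,\ \mathbf d^\top\boldsymbol\Sigma^{-1}\mathbf X)\le(\mathbf d^\top\mathbf B\mathbf d)^{1/2}(\mathbf d^\top\boldsymbol\Sigma^{-1}\mathbf d)^{1/2}.$$

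Hence $\mathbf B\succeq\boldsymbol\Sigma^{-1}$.

Let $h_t(\mathbf x)=Eh(\mathbf x+\sqrt tZ\mathbf d)$, which belongs to $\mathcal D$. Put

$$D_{\mathbf x}(v)=\log h(\mathbf x+v\mathbf d)-\log h(\mathbf x).$$

Because $\boldsymbol\psi$ is Lipschitz, $|D_{\mathbf x}(v)+v\,\mathbf d^\top\boldsymbol\psi(\mathbf x)|\le Cv^2$, with $C$ independent of $\mathbf x$. By Jensen's inequality,

$$\frac1t\log\frac{h_t(\mathbf x)}{h(\mathbf x)}=\frac1t\log Ee^{D_{\mathbf x}(\sqrt tZ)}\ge-C. \tag{D.1}$$

The score is differentiable at almost every $\mathbf x$. At such a point, a second-order expansion shows that the left side of (D.1) tends, as $t\downarrow0$, to

$$\tfrac12\big[\{\mathbf d^\top\boldsymbol\psi(\mathbf x)\}^2-\mathbf d^\top\nabla\boldsymbol\psi(\mathbf x)\mathbf d\big].$$

The expansion may be integrated over $Z$, because $|e^{D_{\mathbf x}(v)}-1+v\,\mathbf d^\top\boldsymbol\psi(\mathbf x)|\le C_{\mathbf x}v^2e^{C_{\mathbf x}v^2}$.

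The uniform lower bound (D.1) permits Fatou's lemma under $f$. Since $h$ is a projection,

$$\tfrac12\,\mathbf d^\top(\mathbf B-\mathbf A)\mathbf d\le\liminf_{t\downarrow0}\frac1tE_f\log\frac{h_t(\mathbf X)}{h(\mathbf X)}\le0 .$$

This proves Theorem 5.

For $p=1$, the argument uses only (C1) and (C2), and gives $e=(a/b)^2Vb\ge1$. Equality requires $Vb=1$. By the equality case of the Cauchy–Schwarz inequality, $\psi(X)$ is then almost surely affine.

**The three families.** Each family in Theorem 3 contains the Gaussian densities, so $e_*\le1$. Each is closed under location, scale and Gaussian convolution. For the skew-normal family, this follows from its representation as an affine function of $|Z_1|$ and $Z_2$, with $Z_1,Z_2$ independent standard normal variables. It remains to check that $\psi'$ is bounded.

- A TPSC density with finite $\delta$ is continuously differentiable and satisfies $|h'|+|h''|\le Ch$ almost everywhere. Convolution preserves this inequality.
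- A TPSC density with $\delta=\infty$ has a continuous, piecewise linear score and is log-concave. After convolution with $\mathcal N(0,t)$, it satisfies $0\le\psi'\le1/t$.
- For a skew-normal density, use $0<-(\log\Phi)''<1$.
- For a normal mixture, $\psi'$ is the posterior mean of the component precisions minus the posterior variance of the component scores. That variance is at most $\sum_{j<k}(q_{jk}')^2e^{-|q_{jk}|}$, where $q_{jk}$ is the log-ratio of the weighted components $j$ and $k$. Each $q_{jk}$ is a polynomial of degree at most two, so the sum is bounded.

**Existence of projections onto $\mathcal T$ and $\widetilde{\mathcal T}$.** The bound (B.8) with $m=\delta_0+1$ holds uniformly on both families. To see this for $\widetilde{\mathcal T}$, take $\tau=0$ and $\sigma=1$. One of the two summands has scale at least $2^{-1/2}$, so the density is uniformly bounded. At a point $x$ with $|x|\ge1$, it is at most the sum of the suprema of the summands' densities outside $(-|x|/2,|x|/2)$, which is $O(|x|^{-m})$. Thus

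$$-E_f\log h(X)\ge\log\sigma+mE_f\log(1+|X-\tau|/\sigma)-C .$$

Since $m>1$ and $f$ has no atoms, there is an $\epsilon>0$ with $\inf_\tau P_f(|X-\tau|\ge\epsilon)>1/m$. The right side therefore tends to infinity as $(\tau,\log\sigma)$ leaves bounded sets. The shape parameters range over a compact set, and the densities depend continuously on all parameters. By Fatou's lemma, $E_f\log h$ is upper semicontinuous, so it attains its maximum. ∎

### Appendix E: Proof of Theorem 4

Take a measurable function $k$ with $|k|\le1$, $\int kh=0$ and $\int k\mathbf uh=\mathbf 0$. For $|\epsilon|\le1/2$, the density $f=h(1+\epsilon k)$ belongs to $\mathcal F$. With $v=h_\vartheta/h$,

$$E_f\log\frac h{h_\vartheta}=\int f\,(v-1-\log v)-\epsilon\int k(h_\vartheta-h)\ge\tfrac12D_{\rm KL}(h\,\|\,h_\vartheta)-\epsilon\int k(h_\vartheta-h).$$

By (C3), the last integral is at most $C'\min(1,\|\vartheta-\vartheta_0\|^2)$ in absolute value. Hence $h$ is the unique projection of $f$ for all small $\epsilon$ of either sign.

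Both $h'$ and $h''=(\psi^2-\psi')h$ are integrable, so $\int h''=0$. Therefore

$$a-b=-\int f\,\frac{h''}{h}=-\epsilon\int kh'' .$$

The hypothesis forces $\int kh''=0$ for every such $k$. A linear functional that vanishes on the common kernel of finitely many others lies in their span. Thus $h''$ is a linear combination of $h$ and the entries of $\mathbf uh$. Finally, $\int h''=0$ and, by (C3), $\int\mathbf uh=\mathbf 0$. The coefficient of $h$ is therefore zero. ∎
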